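# The Von Neumann Alternating Direction Search Algorithm and Reformulations of $l_1$ and $l_\infty$ Approximation

Claude

*Autonomous unpublished manuscript*

Let $U$ be an $n$-dimensional subspace of $l_1^d$. Pinkus and Wulbert raised the problem of finding a short list of directions, independent of the data, along which one-dimensional searches can halt only at a best approximation from $U$. We study this problem when new unknowns may be introduced and the norm may be replaced by a sum of maxima of smooth convex functions.

If the optimal error must be preserved exactly, the answer is negative already for median polish on $q\times q$ tables, with $q$ large and even. Unless the number of directions and smooth pieces exceeds $2^{q^c}$, there is a non-optimal starting point from which no order of search and no rule for breaking ties makes progress. The same holds for uniform approximation by sums of three univariate functions.

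An arbitrarily small perturbation changes the picture. Every $U$ has an error-preserving reformulation in $l_1^D$ with $O(nd\log^3(2d/\varepsilon))$ directions and the following property. Once a positive multiple $\eta$ of a fixed vector is added to the data, the error at every stationary point is at most $1+\varepsilon$ times the optimal error, plus $\eta$. The number of steps, however, can be exponential.

## 1. INTRODUCTION

Let $X$ be a real normed space, and let $u_1,\dots,u_m$ span a subspace $U$. To approximate $b\in X$ from $U$, one may remove from $b$ the best multiple of $u_1$, remove from what is left the best multiple of $u_2$, and continue in cyclic order. Pinkus and Wulbert [15] call $u\in U$ a *stationary point* if none of these $m$ searches reduces $\|b-u\|$, and a *phantom approximation* if it is stationary but not best. They showed that the spaces without phantoms are exactly the smooth ones.

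Two classical procedures are of this type. Tukey's median polish [17] fits a table by $x_i+y_j$ in the $l_1$-norm, and it may stop at a phantom (Kemperman [14]). The algorithm of Diliberto and Straus [8] fits the same model in the uniform norm. Phantoms exist there too, but the algorithm escapes them by choosing well among tied minimizers. With three summands it can fail (Aumann [1]).

The paper [15] ends with a proposal. Suppose that every subspace of $l_1^d$ had a moderate number of directions for which no $b$ has a phantom. Searching along them would then be a method for linear programming. In this literal form the hope fails for an elementary reason (Proposition 6.4), but that hardly disposes of the proposal. A linear program may be rewritten with new unknowns, and equivalent formulations can behave quite differently under coordinate searches (Dlask and Werner [9]). Ties may also be exploited. We therefore ask whether *some* reformulation, with a short list of directions fixed before the data are seen, lets *some* descent search always approach the optimum.

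In Sections 3–5 we show that the answer is no. We allow any number of unknowns and any objective which is a sum of maxima of differentiable convex functions of the data and the unknowns. Its minimum must equal the original error. For median polish on $q\times q$ tables, with $q$ large and even, more than $2^{q^c}$ functions and directions are needed before progress is possible from every non-optimal starting point (Theorem 5.1). Here $c>0$ is an absolute constant. The same holds for the Diliberto–Straus problem in three variables (Theorem 4.1) and for the assignment problem. For linear reformulations in an $L^1$ space of any size, excluding phantoms takes $2^{\Theta(q)}$ directions (Theorem 5.2).

In Section 6 we show that the obstruction depends on exactness. Every $n$-dimensional subspace of $l_1^d$ has an isometric reformulation with $O(nd\log^3(2d/\varepsilon))$ directions, in which a fixed perturbation of arbitrarily small size $\eta>0$ makes all stationary points nearly best (Theorem 6.1). For a subspace given by an integer matrix, polynomially many directions suffice for every stationary point to yield an exact best approximant to data within $\eta$ of $b$. Their number does not depend on $\eta$. This does not give a polynomial-time algorithm, and Proposition 6.4 shows that it cannot.

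The problems in our lower bounds are themselves small linear programs, so bounds on the size of extended formulations, such as [11], say nothing about them. Jerrum and Snir [12] proved an exponential bound for the assignment problem in the special model of dynamic programs. That bound is now known to fail once subtraction, which destroys convexity, is admitted [18].

Several ideas below come from earlier work. The connection between coordinate descent and the propagation of constraints is due to Dlask and Werner [10]. Bessiere, Katsirelos, Narodytska and Walsh [5] passed from propagation to monotone circuits and matchings in the setting of Boolean encodings. We join these ideas by an averaging argument which applies to every reformulation, and then use the circuit bounds of [2] and [7]. The exchange in the proof of Theorem 5.2 is a hiding set argument in the sense of Kaibel and Weltge [13]. Small perturbations have been used against stalling by Bradu [6], who smooths the norm, and by Bertsekas [4]. Our construction stays within $l_1$. It obtains exponentially many linear pieces from few unknowns, in the spirit of Ben-Tal and Nemirovski [3], while keeping the number of search directions small as well.

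## 2. THE ALGORITHM AND REFORMULATIONS

Let $F$ be a convex function on $\mathbb R^d$. The case of main interest is $F(b)=\operatorname{dist}(b,U)$.

DEFINITION. A *reformulation* of $F$ of *size* $D$ is a function

$$\Phi(b,z)=\sum_{l=1}^{L}\ \max_{j\in J_l} f_j(b,z),\qquad (b,z)\in\mathbb R^d\times\mathbb R^M,$$

where $J_1,\dots,J_L$ partition $\{1,\dots,D\}$, each $f_j$ is convex and differentiable, and

$$\min_z\Phi(b,z)=F(b)\qquad\text{for all } b. \tag{1}$$

The minimum is assumed to be attained. Nothing is assumed about $M$ or about the cost of evaluating the $f_j$.

For example, let $E$ be a linear map into $l_1^D$ or $l_\infty^D$, and let $V=\operatorname{span}\{v_1,\dots,v_M\}$ satisfy $\operatorname{dist}(Eb,V)=F(b)$ for all $b$. Then $\|Eb-\sum z_iv_i\|$ is a reformulation of size $2D$.

DEFINITION. Fix directions $w_1,\dots,w_m\in\mathbb R^M$. A *descent step* replaces $z$ by any point $z+tw_i$, $t\in\mathbb R$, at which $\Phi(b,\cdot)$ is no larger. The point $z$ is a *trap* for $b$ if $\Phi(b,z)>F(b)$ and no finite sequence of descent steps from $z$ lowers the value of $\Phi$.

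A trap is in particular a phantom. It defeats every order of search, every step length which does not increase $\Phi$, and every treatment of ties.

In $l_1^D$, convergence to a stationary point is easily secured. A related argument appears in Voráček and Werner [19].

LEMMA 2.1. *Run the cyclic algorithm for $f\in l_1^D$ along nonzero vectors $v_1,\dots,v_m$, always choosing the minimizing step of least modulus. Then the approximants converge to a stationary point.*

*Proof.* As $r$ and $i$ vary, the functions $t\mapsto\|r-tv_i\|_1$ have only finitely many different slopes. Let $\lambda$ be the least modulus of a nonzero one. A step $t$ of the algorithm lowers the error by at least $\lambda|t|$. The steps are therefore absolutely summable, and the residuals converge to some $r^*$. For each $i$, infinitely many residuals $r$ satisfy $\|r\|_1\le\|r-tv_i\|_1$ for all $t$. Hence so does $r^*$. ∎

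## 3. TRAPS

A *monotone circuit* is a Boolean circuit built from constants and two-input AND and OR gates. We use two known facts.

(A) (Beimel and Weinreb [2].) For any nonnegative real $a_1,\dots,a_D$ and any real $t$, the truth value of $\sum a_j\xi_j\ge t$, $\xi\in\{0,1\}^D$, is computed by a monotone circuit whose size is bounded by a fixed polynomial in $D$. The same then holds for a strict inequality.

(B) (Cavalar, Göös, Riazanov, Sofronova and Sokolov [7], improving Razborov [16].) There is a $c_0>0$ such that, for large $k$, every monotone circuit which decides whether a bipartite graph with $k+k$ vertices has a perfect matching has at least $2^{k^{c_0}}$ gates.

Fix data $b^0,\dots,b^N$, and let $z^i$ be any minimizer of $\Phi(b^i,\cdot)$. For $S\subseteq\{1,\dots,N\}$, let $b^S$, $z^S$ and $e(S)$ be the averages of $b^i$, $z^i$ and $F(b^i)$ over $i\in S\cup\{0\}$. By convexity,

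$$F(b^S)\le\Phi(b^S,z^S)\le e(S). \tag{2}$$

Set $\chi(S)=1$ if $F(b^S)<e(S)$, and $\chi(S)=0$ otherwise. The Boolean function $\chi$ depends on $F$ and the data, but not on the reformulation.

THEOREM 3.1. *There is an absolute constant $C$ such that, for any reformulation of size $D$ and any $m\ge1$ directions, at least one of the following holds.*

(a) *$\chi$ has a monotone circuit with at most $ND+(D+m)^C$ gates.*

(b) *For some $S$ with $\chi(S)=1$, the point $z^S$ is a trap for $b^S$, and $\Phi(b^S,z^S)=e(S)$.*

*Proof.* Put $P^i=(b^i,z^i)$, $P^S=(b^S,z^S)$ and $\varphi_l=\max_{j\in J_l}f_j$. Let $g_j$ be the affine function tangent to $f_j$ at $P^0$, and let $g_j'(w)$ be its slope in the direction $(0,w)$. For $j\in J_l$ we have $g_j\le\varphi_l$ everywhere. Call $j$ *tight* at $P$ if $g_j(P)=\varphi_l(P)$.

For $A\subseteq\{1,\dots,D\}$ set

$$\sigma_l(A,w)=\max_{j\in A\cap J_l}g_j'(w),\qquad \sigma(A,w)=\sum_l\sigma_l(A,w).$$

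If $A\cap J_l$ is empty, we define $\sigma_l(A,w)=\min_{j\in J_l}g_j'(w)$.

Given $S$, start with the set $A$ of indices which are tight at every $P^i$, $i\in S\cup\{0\}$. In one *round*, delete simultaneously each $j\in J_l$, for every $l$, such that some $w\in\{\pm w_1,\dots,\pm w_m\}$ satisfies

$$\sigma(A,w)\le0\qquad\text{and}\qquad g_j'(w)+\sum_{r\ne l}\sigma_r(A,w)<0. \tag{3}$$

After $D$ rounds we reach a set $A^*$ from which nothing more is deleted. Put $\theta(S)=1$ if $A^*$ misses some $J_l$, and $\theta(S)=0$ otherwise.

*Step 1. The function $\theta$ has a circuit of the size stated in* (a). Let $\xi_j=1$ if $j\notin A$, and $\xi_j=0$ otherwise. At the outset, $\xi_j$ is a constant or an OR of input bits. Fix $w$, and list $J_l$ as $j_1,\dots,j_s$ in order of decreasing slopes $\mu_1\ge\dots\ge\mu_s$. Then

$$\sigma_l(A,w)=\mu_1-\sum_{t=1}^{s-1}(\mu_t-\mu_{t+1})\,\xi_{j_1}\cdots\xi_{j_t}.$$

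Each condition in (3) is thus a threshold condition, with nonnegative weights, on at most $D$ conjunctions of the $\xi_j$. There are $O(mD^2)$ such conditions over all rounds, and (A) applies to each.

*Step 2. If $\chi(S)=0$, then $\theta(S)=0$.* Equality holds throughout (2). Hence $z^S$ minimizes $\Phi(b^S,\cdot)$, and each $\varphi_l(P^S)$ is the average of the $\varphi_l(P^i)$, $i\in S\cup\{0\}$.

Suppose that $j\in J_l$ and $f_j(P^S)=\varphi_l(P^S)$. Let $g$ be the tangent to $f_j$ at $P^S$. Then

$$g(P^i)\le f_j(P^i)\le\varphi_l(P^i),\qquad i\in S\cup\{0\},$$

and the two outer terms have the same average. All these inequalities are therefore equalities. Taking $i=0$ and using the differentiability of $f_j$, we obtain $g=g_j$. So $j$ belongs to the initial set $A$, and $f_j$ has the same gradient at $P^S$ as $g_j$.

The optimality condition for $z^S$ now provides weights $\lambda_j\ge0$, supported in the initial set $A$, with

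$$\sum_{j\in J_l}\lambda_j=1\quad\text{for all } l,\qquad \sum_j\lambda_jg_j'(w)=0\quad\text{for all } w.$$

Suppose that the current set $A$ contains their support and that $\sigma(A,w)\le0$. Then

$$0=\sum_j\lambda_jg_j'(w)\le\sigma(A,w)\le0.$$

Thus $g_j'(w)=\sigma_l(A,w)$ whenever $j\in J_l$ and $\lambda_j>0$, and the second expression in (3) equals zero. No index of the support is ever deleted, so $\theta(S)=0$.

*Step 3. If $\theta(S)=0$, then $\Phi$ equals $e(S)$ along every sequence of descent steps from $z^S$.* An index which is tight at several points is tight at their average, by convexity. So all of $A^*$ is tight at $P^S$. Since $A^*$ meets every $J_l$, it follows that $\Phi(P^S)=e(S)$.

No $j\in A^*$ satisfies (3). If $\sigma(A^*,w)\le0$, we therefore have $g_j'(w)\ge\sigma_l(A^*,w)-\sigma(A^*,w)$ for $j\in A^*\cap J_l$. Thus, for each $w=\pm w_i$,

$$\sigma(A^*,w)\ge0,\ \text{ and if equality holds, then } g_j'(w) \text{ is constant on each } A^*\cap J_l. \tag{4}$$

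Let all of $A^*$ be tight at $(b^S,z)$, and let $z+tw$, $t>0$, be reached by a descent step. Then

$$\Phi(b^S,z)\ge\Phi(b^S,z+tw)\ge\sum_l\max_{j\in A^*\cap J_l}g_j(b^S,z+tw)=\Phi(b^S,z)+t\,\sigma(A^*,w).$$

By (4), equality holds throughout, and in the second inequality it holds term by term. Again by (4), all of $A^*$ is tight at the new point. Induction completes Step 3.

If $\theta=\chi$, then (a) holds. Otherwise, by Step 2, some $S$ has $\chi(S)=1$ and $\theta(S)=0$. Step 3 then gives (b). ∎

DEFINITION. Data $b^0$ and $b^{ij}$, $1\le i,j\le k$, *encode matchings* if $\chi(S)=0$ exactly when some $k\times k$ permutation matrix vanishes on $S$.

COROLLARY 3.2. *Fix $0<c<c_0$. If $k$ is large, the data encode matchings, and $D+m\le2^{(2k)^c}$, then alternative* (b) *holds.*

*Proof.* Interchanging AND with OR, and $0$ with $1$, turns a monotone circuit for $\chi$ into one for the perfect matching problem. Hence (a) contradicts (B). ∎

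We keep this $c$ for the rest of the paper.

EXAMPLE. Let $F(b)=\max_\pi\sum_i b_{i\pi(i)}$ be the value of the $k\times k$ assignment problem, $k\ge2$. Let $e_{ij}$ denote the matrix units. The data $b^0=0$, $b^{ij}=-e_{ij}$ encode matchings. For large $k$, every reformulation with $D+m\le2^{(2k)^c}$ therefore has a trap.

*Remark.* Corollary 3.2 also covers reformulations with affine constraints $f(b,z)\le0$, and hence linear programs. Only finitely many $b$ occur in the proof, so each constraint may be replaced by an exact penalty $K\max\{0,f\}$. Choose the $z^i$ to be feasible. Then $z^S$ is feasible, and feasible descent steps are descent steps for the penalized function.

*Remark.* Suppose that we search over $m$ subspaces of dimension at most $s$, rather than along $m$ lines. Cut each subspace by its coordinate hyperplanes and by the hyperplanes $g_i'=g_j'$. On each resulting cone every $\sigma_l(A,\cdot)$ is linear, so (4) passes from the edges to the whole cone. Theorem 3.1 therefore holds with $m(D^2+s)^s$ in place of $m$.

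## 4. THE UNIFORM NORM

Let $U$ consist of the functions $x_i+y_j+z_l$ on $\{1,\dots,q\}^3$, and let $F(b)$ be the uniform distance from $b$ to $U$. For two summands, the theorem of Diliberto and Straus shows that the $2q$ natural directions have no traps.

THEOREM 4.1. *Let $q$ be large and even. Every reformulation of $F$ with $D+m\le2^{q^c}$ has a trap for some $b$. If $\Phi(b,0)=\|b\|_\infty$ for all $b$, then the origin is a trap for some $b$.*

*Proof.* Let $\|b\|_\infty=1$. By duality, $F(b)=1$ if and only if some nonzero $h\perp U$ is supported where $|b|=1$ and satisfies $hb\ge0$ pointwise.

Write $q=2k$. For $1\le i\le k$, let $i^+$ be the cyclic successor of $i$ in $\{1,\dots,k\}$. For $1\le i,j\le k$, define

$$b^0=\begin{cases}+1&\text{at }(i,j,q)\text{ and }(k+i,k+i,i),\\ -1&\text{at }(i,i,i)\text{ and }(k+i,k+i^+,q),\end{cases}$$

and let $b^0=0$ elsewhere. Obtain $b^{ij}$ from $b^0$ by setting the entry at $(i,j,q)$ equal to zero. Then $b^S$ has norm one. Its extremal points, with their signs, are those of $b^0$ other than the points $(i,j,q)$ with $(i,j)\in S$.

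Let $h$ be as above for $b^S$, and put $\mu_i=-h(i,i,i)\ge0$. The condition $h\perp U$ says that $h$ sums to zero on every coordinate plane. This gives in turn

$$h(k+i,k+i,i)=\mu_i,\qquad h(k+i,k+i^+,q)=-\mu_i,\qquad \mu_i=\mu_{i^+}.$$

So all the $\mu_i$ have a common value $\mu$. The matrix $(h(i,j,q))_{i,j\le k}$ is nonnegative, vanishes on $S$, and has all row and column sums equal to $\mu$. As $h\ne0$, we have $\mu>0$. By Birkhoff's theorem, some permutation matrix vanishes on $S$.

Conversely, such a permutation matrix, together with $\mu=1$, defines an admissible $h$. In particular $F(b^0)=F(b^{ij})=1$, and the data encode matchings. Corollary 3.2 applies. If $\Phi(b,0)=\|b\|_\infty$, we may take all the chosen minimizers to be zero, and then $z^S=0$. ∎

## 5. THE $L^1$-NORM

In this section $U$ is the space of $q\times q$ tables $x_i+y_j$, where $q=2k\ge4$, and $F(b)$ is the $l_1$-distance from $b$ to $U$. By duality,

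$$F(b)=\max_{h\in Q}\langle b,h\rangle,$$

where $Q$ is the set of tables with entries in $[-1,1]$ and with zero row and column sums. The vertices of $Q$ are integral.

Let $\mathbf 1$ and $I$ be the $k\times k$ all-ones and identity matrices. Put

$$H(Y)=\begin{pmatrix}2Y-\mathbf 1&\mathbf 1-2I\\ \mathbf 1-2I&2I-\mathbf 1\end{pmatrix}.$$

Then $H(Y)\in Q$ if and only if $Y$ is doubly stochastic. For $S\subseteq\{1,\dots,k\}^2$ let

$$c^S=H(\tfrac12\mathbf 1)-\sum_{(i,j)\in S}e_{ij}.$$

This table has entries $0,\pm1$. Hence $F(c^S)=\|c^S\|_1$ exactly when some $h\in Q$ agrees with $c^S$ on its support. By Birkhoff's theorem,

$$F(c^S)=\|c^S\|_1\iff\text{some permutation matrix vanishes on } S. \tag{5}$$

THEOREM 5.1. *Let $q$ be large and even. For every reformulation of $F$ with $D+m\le2^{q^c}$, there are a table $b\notin U$ and a trap $z$ for $b$ such that*

$$\Phi(b,z)\ge(1+q^{-2})F(b).$$

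*If $\Phi(b,0)=\|b\|_1$ for all $b$, one may take $z=0$.*

*Proof.* Let $b^0=c^\emptyset$ and $b^{ij}=-e_{ij}$, $1\le i,j\le k$. On each of these tables $F$ agrees with the norm. Moreover $b^S=c^S/(|S|+1)$ and $e(S)=\|b^S\|_1$. By (5) the data encode matchings, and Corollary 3.2 gives a trap $z^S$.

Now $F(c^S)$ is a positive integer smaller than $\|c^S\|_1\le q^2$. Therefore $e(S)\ge(1+q^{-2})F(b^S)$. The last assertion follows as in Theorem 4.1. ∎

If we wish to exclude all phantoms and remain within $L^1$, the dimension of the ambient space is irrelevant. The next result does not use (A) or (B).

THEOREM 5.2. *Let $E$ be a linear map from the $q\times q$ tables into any space $L^1(\Omega,\nu)$. Suppose that $V=\operatorname{span}\{v_1,\dots,v_m\}$ satisfies $\operatorname{dist}(Eb,V)=F(b)$ for all $b$. If no $Eb$ has a phantom approximation from $\{v_1,\dots,v_m\}$, then*

$$m\ge 2^{q/2}/(2q).$$

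*Proof.* For each cell $\alpha$, choose $r_\alpha\in Ee_\alpha+V$ of least norm. Then $\|r_\alpha\|_1=1$. Any prescribed signs in two distinct cells are taken by a product of two balanced sign vectors, and such a product lies in $Q$. Hence $\|r_\alpha\pm r_\beta\|_1\ge F(e_\alpha\pm e_\beta)=2$ for $\alpha\ne\beta$. So the $r_\alpha$ have disjoint supports. Let $Z$ be their common zero set.

For $v\in V$ put

$$a_\alpha=\int v\operatorname{sgn}r_\alpha\,d\nu,\qquad a_*=\int_Z|v|\,d\nu.$$

For a table $s$ with entries $0,\pm1$, put $r_s=\sum s_\alpha r_\alpha$. Then $r_s\in Es+V$ and $\|r_s\|_1=\|s\|_1$. The right derivative of $\|r_s-tv\|_1$ at $t=0$ is

$$a_*-\langle a,s\rangle+\sum_{s_\alpha=0}\int_{\operatorname{supp}r_\alpha}|v|\,d\nu\ \ge\ a_*-\langle a,h\rangle, \tag{6}$$

where $h$ is any table with entries $\pm1$ which agrees with $s$ on its support. If $s=H(P)$ for a permutation matrix $P$, then $s$ has no zero entries and $r_s$ is a residual of least norm. Thus

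$$\langle a,H(P)\rangle\le a_*. \tag{7}$$

For $T\subseteq\{1,\dots,k-1\}$, let $G_T$ consist of the cells $(j,j)$ with $j<k$, the cells $(k,j)$ with $j\in T$, and the cells $(j,k)$ with $j<k$, $j\notin T$. No permutation matrix is supported in $G_T$, since using $(k,j)$ leaves no cell for row $j$.

Let $S$ be the complement of $G_T$, and let $s=c^S$. By (5), the residual $r_s$ is not of least norm. As there are no phantoms, some $v=\pm v_i$ makes the derivative (6) negative. For this $v$,

$$\langle a,H(Y)\rangle>a_*\quad\text{for every $0$–$1$ matrix $Y$ supported in } G_T. \tag{8}$$

Suppose that one $v$ serves two distinct sets $T,T'$ of equal size. Choose $j\in T\setminus T'$ and $j'\in T'\setminus T$. Let $P$ and $P'$ be the matrices of the transpositions $(j\,k)$ and $(j'\,k)$. Exchanging their last columns gives matrices $Y$ and $Y'$ supported in $G_T$ and $G_{T'}$, respectively. But

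$$H(Y)+H(Y')=H(P)+H(P'),$$

which contradicts (7) and (8). Hence $2m\ge\binom{k-1}{\lfloor (k-1)/2\rfloor}\ge2^{k-1}/k$. ∎

*Remark.* The tables $x_i-y_j$ with $x,y\in\{0,1\}^q$ give at most $4^q$ directions without phantoms. Indeed, by passing to level sets, every element of $U$ is a nonnegative combination of them in which no cancellation occurs. So the order $2^{\Theta(q)}$ is correct.

## 6. PERTURBED DATA

Now let $U$ be any $n$-dimensional subspace of $l_1^d$, $n\ge1$. For $s\in\{0,\pm1\}^d$ put

$$\Gamma_s(u)=\sum_i s_iu_i-\sum_{s_i=0}|u_i|,\qquad \gamma(s)=\max\{\Gamma_s(u):u\in U,\ \|u\|_1\le1\}.$$

Zero is a best approximant to $r$ if and only if $\gamma(\operatorname{sgn}r)=0$. Let $\gamma(U)$ be the least positive value of $\gamma(s)$.

THEOREM 6.1. *Let $0<\varepsilon\le1$ and $p=\lceil\log_2(10nd/\varepsilon)\rceil$. For some*

$$D\le6ndp,\qquad m\le2nd(p+1)^3,$$

*there are a linear isometric embedding $E:l_1^d\to l_1^D$, vectors $v_1,\dots,v_m$ spanning a subspace $V\supseteq E(U)$, a vector $g$ with $\|g\|_1\le1$, and a linear map $R:V\to U$, such that the following hold for every $b$.*

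(a) *For all $v\in V$ and $\eta\ge0$, $\|b-Rv\|_1\le\|Eb+\eta g-v\|_1$. In particular, $\operatorname{dist}(Eb,V)=\operatorname{dist}(b,U)$.*

(b) *If $\eta>0$ and $v^*$ is any stationary point for $Eb+\eta g$ with respect to $\{v_1,\dots,v_m\}$, then*

$$\|Eb+\eta g-v^*\|_1\le(1+\varepsilon)\operatorname{dist}(b,U)+\eta.$$

(c) *If, in addition, $\varepsilon\le\gamma(U)$, then $Rv^*$ is a best approximant to some $b'$ with $\|b-b'\|_1\le\eta$.*

The idea is to replace $|y|$ by a function whose slope jumps by very little. An average of $2^p$ translates of $|y|$ would have jumps of order $2^{-p}$. We obtain the same effect from $3p$ absolute values and $p$ new unknowns, which record the binary digits of the slope.

Put $\beta=(1-2^{-p})^{-1}$ and $\alpha=\beta-1=1/(2^p-1)$. Then $\beta\sum_{j=1}^p2^{-j}=1$, and

$$\beta\sum_{l=j+1}^p2^{-l}=\beta2^{-j}-\alpha<2^{-j},\qquad 1\le j\le p. \tag{9}$$

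Given $\rho\ge0$, define $\rho_1,\dots,\rho_p$ by $\rho_{j+1}=2^{-p-1}\rho_j$ and $\sum\rho_j=\rho$. For $y\in\mathbb R$ and $z\in\mathbb R^p$, set $t_j=y-z_1-\dots-z_{j-1}$ and

$$\psi(y,z)=\sum_{j=1}^p2^{-j}|\beta t_j-z_j|+\sum_{j=1}^p\big(|z_j-\rho_j|+|z_j+\rho_j|\big).$$

The first sum equals $|y|$ at $z=0$. By (9), it is $1$-Lipschitz in each $z_j$. The second sum equals $2\sum\max\{|z_j|,\rho_j\}$. Therefore

$$\psi(y,z)\ge|y|\ \text{ always},\qquad \psi(y,z)\le|y|+3\rho\ \text{ if } |z_j|\le\rho_j \text{ for all } j. \tag{10}$$

Let $\omega_0=(1,0)$ and $\omega_j=(1,\beta e_j)$, $1\le j\le p$, regarded as directions in the variables $(y,z)$.

LEMMA 6.2. *Let $\rho>0$. Suppose that $\psi(y,z)$ cannot be lowered by changing a single $z_j$. Then $|z_j|\le\rho_j$ for all $j$, and there is an $h\in[-1,1]$ with the following properties.*

(i) *If $|y|>\rho$, then $h=\operatorname{sgn}y$.*

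(ii) *For each real $\lambda$ there is an $l\in\{0,\dots,p\}$ such that the one-sided derivative of $\psi$ at $(y,z)$ in the direction $\lambda\omega_l$ is at most $\lambda h+|\lambda|\alpha$.*

*Proof.* Consider

$$2^{-j}|\beta t_j-z_j|+|z_j-\rho_j|+|z_j+\rho_j|$$

as a function of $z_j$. It increases with slope at least $2^{-j}$ as $z_j$ moves away from the median of $-\rho_j$, $\beta t_j$ and $\rho_j$. By (9), the remaining terms of $\psi$ have a smaller Lipschitz constant in $z_j$. Hence

$$z_j=\operatorname{med}(-\rho_j,\beta t_j,\rho_j),\qquad 1\le j\le p.$$

It follows that, for $\sigma=\pm1$,

$$\sigma t_j>\rho_j+\dots+\rho_p\quad\Longrightarrow\quad\sigma(\beta t_l-z_l)>0\ \text{ for all } l\ge j. \tag{11}$$

Indeed, the hypothesis gives $z_j=\sigma\rho_j$ and $\sigma t_{j+1}>\rho_{j+1}+\dots+\rho_p$, and we continue by induction.

Let $j$ be the first index with $\beta t_j=z_j$, or $j=p+1$ if there is none. Define

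$$h=\beta\sum_{l<j}2^{-l}\operatorname{sgn}(\beta t_l-z_l).$$

Then $|h|\le1$, and (11) gives (i).

It suffices to prove (ii) for $\lambda=\sigma=\pm1$. In each of the three cases below, the second sum in $\psi$ has derivative zero. The terms of the first sum with $l<j$ contribute exactly $\sigma h$.

If $j=p+1$, use $\sigma\omega_0$. There are no further terms.

If $j\le p$ and $\sigma z_j<\rho_j$, use $\sigma\omega_j$. For a short time $z_j$ stays in $[-\rho_j,\rho_j]$, and the $j$th term stays zero. Each $t_l$ with $l>j$ changes at the rate $-\sigma\alpha$. So the later terms contribute at most $\alpha$.

If $j\le p$ and $\sigma z_j=\rho_j$, use $\sigma\omega_0$. When $j<p$ we have $t_{j+1}=z_j/\beta-z_j=-2^{-p}z_j$, so that

$$-\sigma t_{j+1}=2\rho_{j+1}>\rho_{j+1}+\dots+\rho_p.$$

By (11), every $\beta t_l-z_l$ with $l>j$ has sign $-\sigma$. The terms with $l\ge j$ therefore contribute $\beta2^{-j}-\beta\sum_{l>j}2^{-l}$, which equals $\alpha$ by (9). ∎

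*Proof of Theorem 6.1.* Choose an Auerbach basis $u^1,\dots,u^n$ of $U$. Thus $\|u^k\|_1=1$ and $|\xi_k|\le\|\sum_j\xi_ju^j\|_1$. Write $a_{ik}=u^k_i$.

We give each row its own copy $x_{ik}$ of the $k$th coefficient. Consider the $N=d+(d-1)n\le2nd$ forms

$$y_i=b_i-\sum_ka_{ik}x_{ik}\quad(i\le d),\qquad y_{ik}=x_{ik}-x_{i+1,k}\quad(i<d).$$

Put $u=\sum_kx_{1k}u^k$. We have $b_i-u_i-y_i=\sum_ka_{ik}(x_{ik}-x_{1k})$ and $\sum_i|a_{ik}|=1$. Hence

$$\sum_i|b_i-u_i-y_i|\le\sum_{i,k}|y_{ik}|. \tag{12}$$

Attach to each form $y_\nu$ its own vector $z_\nu\in\mathbb R^p$. Take $\rho=\eta/(6N)$, and let

$$\Psi=\sum_\nu\psi(y_\nu,z_\nu).$$

This is a sum of $D=3pN$ absolute values of linear forms in $(b,\eta,x,z)$. We may therefore write

$$\Psi=\|Eb+\eta g-T(x,z)\|_1$$

with $E$ and $T$ linear. Setting $x=0$ and $z=0$ shows that $\|Eb\|_1=\|b\|_1$ and $\|g\|_1=1/3$.

If $T(x,z)=0$, then $z=0$ and all the forms $y_\nu$ with $b=0$ vanish, whence $x=0$. So $T$ is injective. Let $V$ be its range, and define $R\,T(x,z)=u$. If $b=\sum\xi_ku^k$, then $Eb=T(x,0)$ with $x_{ik}=\xi_k$. Thus $E(U)\subseteq V$. Assertion (a) follows from (10) and (12).

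The directions $v_i$ are the images under $T$ of vectors of two kinds. Those of the first kind are the $pN$ coordinate vectors of the $z_\nu$. For the second kind, note that $x_{ik}$ occurs in at most three forms $y_\nu$, with coefficients $\lambda_\nu$ of modulus at most one. For each choice of indices $l_\nu\in\{0,\dots,p\}$ for these forms, take the vector which increases $x_{ik}$ by one, changes each such $(y_\nu,z_\nu)$ by $\lambda_\nu\omega_{l_\nu}$, and leaves the other unknowns fixed. In all,

$$m\le pN+nd(p+1)^3\le2nd(p+1)^3.$$

Let $\eta>0$, and consider a stationary point. Because of the directions of the first kind, Lemma 6.2 applies to every $(y_\nu,z_\nu)$ and provides numbers $h_\nu$. Fix $(i,k)$ and $\sigma=\pm1$. By (ii), there is a direction of the second kind such that the derivative of $\Psi$ along $\sigma$ times this direction is at most $\sigma\sum\lambda_\nu h_\nu+3\alpha$. This derivative is nonnegative. With $h_{0k}=h_{dk}=0$, we conclude that

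$$|-a_{ik}h_i+h_{ik}-h_{i-1,k}|\le3\alpha. \tag{13}$$

Summing over $i$ gives $|\sum_ih_ia_{ik}|\le3\alpha d$. Put $h=(h_1,\dots,h_d)$ and $\delta=3\alpha nd$. By the choice of $p$ we have $\delta\le\varepsilon/3$, and by the choice of basis,

$$|\langle h,u'\rangle|\le\delta\|u'\|_1,\qquad u'\in U. \tag{14}$$

Summing (13) separately over the rows up to $i$ and the rows after $i$ gives $2|h_{ik}|\le1+3\alpha d<2$. So (i) implies that $|y_{ik}|\le\rho$.

Let $r_i=y_i$ if $|y_i|>\rho$, and $r_i=0$ otherwise. Then $h_i=\operatorname{sgn}r_i$ whenever $r_i\ne0$. By (12) and (10),

$$\|b-u-r\|_1\le N\rho,\qquad \Psi\le\|r\|_1+4N\rho. \tag{15}$$

Let $u'$ be a best approximant to $r$ from $U$. By (14),

$$\|r\|_1=\langle h,r\rangle\le\|r-u'\|_1+\delta\|u'\|_1\le(1+\delta)\operatorname{dist}(r,U)+\delta\|r\|_1.$$

Now $(1+\delta)/(1-\delta)\le1+\varepsilon\le2$, and $\operatorname{dist}(r,U)\le\operatorname{dist}(b,U)+N\rho$. Hence

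$$\Psi\le(1+\varepsilon)\operatorname{dist}(b,U)+6N\rho,$$

which is (b).

Finally, let $s=\operatorname{sgn}r$. We have $\Gamma_s\le\langle h,\cdot\rangle$, so (14) gives $\gamma(s)\le\delta<\varepsilon$. If $\varepsilon\le\gamma(U)$, this forces $\gamma(s)=0$. Then $u$ is a best approximant to $b'=u+r$, and (15) gives (c). ∎

By Lemma 2.1, the cyclic algorithm with steps of least modulus converges from every starting point to such a $v^*$. The perturbation cannot be omitted. For median polish with $q$ large and even and $\varepsilon=1/(2q^2)$, Theorem 5.1 shows that (b) fails at $\eta=0$, for this and for every other error-preserving reformulation of polynomial size.

COROLLARY 6.3. *Let $U$ be the column space of an integer $d\times n$ matrix of rank $n$, whose $n\times n$ minors have modulus at most $\Delta$. Then the conclusion of* (c) *holds, for all $b$ and all $\eta>0$, with one list of $O(nd\log^3(2d\Delta))$ directions.*

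*Proof.* Suppose that $\gamma(s)>0$. The function $\Gamma_s$ is linear on the intersection of $U$ with each closed orthant. It is therefore positive on an extreme ray of one of these cones. By Cramer's rule, this ray contains a nonzero integer vector $u$ with $\|u\|_\infty\le\Delta$. Then $\Gamma_s(u)\ge1$, and so $\gamma(s)\ge1/(d\Delta)$. Take $\varepsilon=1/(d\Delta)$. ∎

It remains to consider the rate of convergence.

PROPOSITION 6.4. *Let $n\ge2$ and $0<\tau\le1$. There is an $n$-dimensional subspace $U$ of $l_1^{4n-3}$, spanned by vectors with entries $0,\pm1,\tau$, with the following property. For any $m<2^{n-1}$ directions in $U$, there is a $b$ with $\|b\|_1=\operatorname{dist}(b,U)+\tau$ such that*

(i) *zero is a phantom approximation to $b$;*

(ii) *any sequence of steps along these directions, starting at zero and with errors at most $\|b\|_1+\tau$, needs at least $1/(8\tau)$ steps to reach an error of at most $\operatorname{dist}(b,U)+\tau/2$.*

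*Proof.* For $x=(x_0,\dots,x_{n-1})$, let $u(x)$ have first coordinate $\tau x_0$, followed by the blocks

$$(x_i-x_0,\ x_i-x_0,\ x_i,\ x_i),\qquad 1\le i<n.$$

For $s\in\{0,1\}^{n-1}$, put $\pi_s(x)=\sum_{i\ge1}|x_i-s_ix_0|$. If $s\ne s'$, then $\pi_s(x)+\pi_{s'}(x)\ge|x_0|$. Since $m<2^{n-1}$, there is an $s$ such that $\pi_s(x)\ge|x_0|/2$ for each of the given directions $u(x)$.

Let $b$ have first coordinate $\tau$. Let its $i$th block be $(0,0,1,-1)$ if $s_i=1$, and $(1,-1,0,0)$ if $s_i=0$. Then

$$\|b-u(x)\|_1\ge2(n-1)+\tau|1-x_0|+2\pi_s(x),$$

with equality at $x=0$ and at $x=(1,s)$. This gives the value of the distance, and (i).

Along a sequence as in (ii), we have $\pi_s\le\tau$. Each step therefore has $\pi_s\le2\tau$, and changes $x_0$ by at most $4\tau$. At the end we must have $x_0\ge1/2$. ∎

*Remark.* By Theorem 6.1(a), part (ii) applies to the image under $R$ of any run from zero with $\eta\le\tau$. Taking $\tau=2^{-n}$ with $n$ large, we see that the search in Corollary 6.3 can require exponentially many steps. We do not know whether the conclusion of Theorem 6.1(c) can be obtained for all real subspaces with $D$ and $m$ polynomial in $d$ alone.
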